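\documentclass[conference,a4paper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{example}[proposition]{Example}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\Lint}{L^\circ}
\newcommand{\content}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Sparse Logarithmic Decomposition for Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The logarithmic decomposition of Down and Mediano realises Yeung's $I$-measure for all random variables on $n$ outcomes at once, using $2^n-n-1$ signed atoms. We show that their theorem is the case $d=n$ of a family of theorems, one for each $d$ with $2\sqrt n-1\le d\le n$. If atoms with more than $d$ outcomes are discarded and the others are multiplied by explicit weights in $[0,1]$, then every conditional entropy is preserved up to relative error $6\exp(-(d+1)^2/(2n+1))$. For $r\ge1$ and $0<\eps\le1$, put $\tau=\min\{n,\sqrt{n(r+\log(1/\eps))}\}$. We find a weighted family of only $e^{O(\tau)}$ atoms, each on $O(\tau)$ outcomes, which measures every region of every $I$-diagram on $r$ variables to within $\eps$. Neither the atoms nor the weights depend on the variables or on the distribution. For the uniform distribution and large $n$, both bounds are optimal up to the constant multiplying $\tau$, among all finite signed measure spaces which represent joint variables by unions and constants by the empty set.
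\end{abstract}

\section{Introduction}

The $I$-measure of Yeung \cite{yeung}, which develops an idea of Hu \cite{hu}, treats random variables as sets and their entropies as the values of a signed measure. Its sets are formal symbols, chosen afresh for each list of variables. Down and Mediano \cite{dm} replaced them with concrete sets that serve all variables on a finite outcome space $\Omega$ simultaneously. Their \textbf{logarithmic decomposition} has an atom for each set of two or more outcomes, and their main theorem says that the $I$-measure of a region is the sum of the measures of its atoms.

Later work studied refinements of the outcome space \cite{dm2} and the order structure of the atoms \cite{dm3}, and Li \cite{li} carried the construction to general probability spaces by means of a Poisson process. All of this work keeps atoms of every order, so that $n$ outcomes require $2^n-n-1$ atoms. By contrast, pairs of outcomes suffice for Ellerman's logical entropy \cite{ellerman}, and Gates \cite{gates} has studied what low-order collision probabilities reveal about Shannon quantities. How much of the logarithmic decomposition does the $I$-measure need? Could a different choice of sets do much better?

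We answer both questions. We first generalise the theorem of Down and Mediano to a \textbf{truncated decomposition}, whose atoms have at most $d$ outcomes, for any $d$ between $2\sqrt n-1$ and $n$. The error vanishes at $d=n$. For each smaller $d$ in this range, the worst-case additive error on entropies is the best possible up to a factor polynomial in $n$. We then thin the remaining atoms to a \textbf{sparse decomposition}. For a fixed number of variables and a fixed accuracy it has $e^{O(\sqrt n)}$ atoms. Finally, for the uniform distribution and large $n$, we prove a lower bound whose exponent matches this construction jointly in $n$, the number of variables and the accuracy. It applies to arbitrary finite information spaces, whether or not they are built from logarithmic atoms.

Several of our tools come from complexity theory. The truncation reduces entropy to approximate inclusion-exclusion, which is due to Linial and Nisan \cite{ln} and to Kahn, Linial and Samorodnitsky \cite{kls}. The order $\sqrt{n\log(1/\eps)}$ for the underlying polynomial approximation is known \cite{bcwz}. Thinning a polynomial by sampling goes back to \cite{bs,grolmusz}, and removing its large monomials by a random restriction is folklore; see \cite{cdl} for both. Our lower bound uses moment matching, as in entropy estimation \cite{vv,wy} and recently in quantum query complexity \cite{kmss}. Its closest predecessor is the theorem of Bun, Kothari and Thaler \cite{bkt} that approximating the empirical entropy of $n$ items to a certain additive constant needs polynomial degree $\sqrt n$, up to logarithmic factors. From them we take the idea of dual measures with exponentially decaying tails. Here we must also detect the dependence on the number of variables, which no single entropy can show.

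\section{Abstract Information Spaces}

Throughout, $\Omega$ has $n\ge2$ outcomes with probabilities $p_\omega$, and $p(A)=\sum_{\omega\in A}p_\omega$. Logarithms are natural, and $f(x)=x\log x$ with $f(0)=0$. We identify a random variable with the partition of $\Omega$ that it induces. For $J\subseteq[r]=\{1,\ldots,r\}$ we write $X_J$ for the joint variable $(X_i)_{i\in J}$. Proofs are collected in the appendix.

\begin{definition}
An \textbf{information space} is a finite set $W$ with a signed measure $\nu$ and a subset $\tilde X\subseteq W$ for each random variable $X$ on $\Omega$, such that constants receive $\varnothing$ and $(X,Y)$ receives $\tilde X\cup\tilde Y$. Its \textbf{size} is $|W|$.
\end{definition}

The $I$-diagram of $X_1,\ldots,X_r$ has a cell for each nonempty $T\subseteq[r]$, and a \textbf{region} $R$ is any set of cells. The $I$-measure is the unique signed measure $I$ on the cells for which those meeting $J$ have total measure $H(X_J)$, for every $J$. In an information space, $R$ is realised by
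\begin{equation}
\tilde R=\bigcup_{T\in R}\Bigl(\,\bigcap_{i\in T}\tilde X_i\setminus\bigcup_{i\notin T}\tilde X_i\Bigr).
\end{equation}

\begin{definition}
An information space is \textbf{$(r,\eps)$-consistent} if $|I(R)-\nu(\tilde R)|\le\eps$ for all variables $X_1,\ldots,X_r$ on $\Omega$ and all regions $R$ of their $I$-diagram.
\end{definition}

\begin{example}[Down and Mediano \cite{dm}]
Let $\Delta(\Omega)$ be the set of \textbf{atoms} $S\subseteq\Omega$ with $|S|\ge2$. The \textbf{content} $\content(X)$ consists of the atoms on which $X$ is not constant, and the \textbf{interior loss} of an atom is
\begin{equation}\label{eq:lint}
\Lint(S)=\sum_{T\subseteq S}(-1)^{|S|-|T|}f(p(T)).
\end{equation}
We write $\content(R)$ for $\tilde R$ in this space. The main theorem of \cite{dm} states that it is $(r,0)$-consistent for every $r$.
\end{example}

Padding a list with constants shows that $(r,\eps)$-consistency implies $(s,\eps)$-consistency for $s\le r$. We can also move in the other direction, at a price.

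\begin{lemma}\label{lem:regions}
For each region $R$ on $r$ variables there are integers $c_J$ with $\sum_J|c_J|\le3^r$ such that $I(R)=\sum_Jc_JH(X_J)$ and, in every information space, $\nu(\tilde R)=\sum_Jc_J\nu(\tilde X_J)$. In particular, a $(1,\eps)$-consistent space is $(r,3^r\eps)$-consistent.
\end{lemma}

The next lemma lets us count the outcomes involved in a point of any information space.

\begin{lemma}\label{lem:points}
For each $z\in W$ there is a unique partition $Z_z$ of $\Omega$ such that $z\notin\tilde X$ exactly when $X$ is a function of $Z_z$.
\end{lemma}

\begin{definition}
The \textbf{support} $S_z$ of a point $z$ is the union of the blocks of $Z_z$ which are not singletons. The \textbf{degree} of an information space is $\max_z|S_z|$.
\end{definition}

For a logarithmic atom $S$, the only such block is $S$ itself. In general there may be many. An elementary M\"obius inversion shows that this freedom saves nothing when no error is allowed.

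\begin{proposition}\label{prop:exact}
If all $p_\omega>0$, then every $(1,0)$-consistent information space has size at least $2^n-n-1$ and degree $n$.
\end{proposition}

\section{Construction of a signed measure}

We will keep the contents $\content(X)$ and change only the measure, by shrinking each atom towards zero.

\begin{definition}
A \textbf{weighting} is a map $w:\Delta(\Omega)\to[0,1]$. It gives the signed measure $\Lint_w(\mathcal B)=\sum_{S\in\mathcal B}w(S)\Lint(S)$ on subsets $\mathcal B\subseteq\Delta(\Omega)$. Its \textbf{defect} is $\max_{U\subseteq\Omega}|E_w(U)|$, where
\begin{equation}
E_w(U)=\sum_{S\subseteq U,\ |S|\ge2}(-1)^{|S|}\bigl(1-w(S)\bigr).
\end{equation}
\end{definition}

The atoms of nonzero weight, with the contents restricted to them, form an information space. The defect is the largest error that $w$ introduces into the inclusion-exclusion formula, and it makes no reference to probabilities. To connect it with entropy, let $U_t$ be the random set which contains each outcome $\omega$ independently with probability $1-e^{-tp_\omega}$. This is the set of outcomes seen by time $t$ in the labelled Poisson process used by Li \cite{li}.

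\begin{lemma}[Interior loss as an integral]\label{lem:integral}
For every atom $S$,
\begin{equation}
\Lint(S)=(-1)^{|S|}\int_0^\infty\Pr(S\subseteq U_t)\,\frac{dt}{t^2}.
\end{equation}
Moreover, $\int_0^\infty\Pr(|U_t\cap A|\ge2)\,t^{-2}\,dt\le p(A)$ for all $A\subseteq\Omega$.
\end{lemma}

The integral has a positive kernel, so a small defect gives a small \textit{relative} error, however uneven the probabilities may be.

\begin{proposition}\label{prop:transfer}
Let $w$ have defect at most $\delta$. For every distribution on $\Omega$ and all variables $X,Y$,
\begin{equation}\label{eq:cond}
\bigl|H(X|Y)-\Lint_w(\content(X)\setminus\content(Y))\bigr|\le3\delta\,H(X|Y).
\end{equation}
For every region $R$ on variables $X_1,\ldots,X_r$,
\begin{equation}\label{eq:reg}
\bigl|I(R)-\Lint_w(\content(R))\bigr|\le3^{r+1}\delta\min\{1,H(X_{[r]})\}.
\end{equation}
\end{proposition}

It remains to find weights of small defect which vanish on large atoms. Ours come from a least-squares version of approximate inclusion-exclusion.

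\begin{definition}
For $1\le d\le n$ put
\begin{equation}
\beta_j=\binom{2n}{n+j}\Big/\binom{2n}{n},\qquad\eta_{n,d}=\sqrt{\beta_{d+1}}.
\end{equation}
The \textbf{truncation weights} of degree $d$ are $\lambda_k=a_k/a_1$ for $1\le k\le n$, where
\begin{equation}
a_k=\binom nk^{-1}\sum_{j=k}^d(\beta_j-\beta_{j+1})\binom jk\binom{j+k}k.
\end{equation}
Thus $\lambda_k=0$ for $k>d$, and $\eta_{n,n}=0$.
\end{definition}

\begin{lemma}\label{lem:weights}
Let $2\sqrt n-1\le d\le n$. Then $1=\lambda_1\ge\cdots\ge\lambda_d\ge0$, the weighting $w(S)=\lambda_{|S|}$ has defect at most $2\eta_{n,d}$, and
\begin{equation}\label{eq:eta}
\eta_{n,d}\le\exp\Bigl(-\frac{(d+1)^2}{2n+1}\Bigr).
\end{equation}
If $d=n$, then every $\lambda_k$ equals $1$.
\end{lemma}

\begin{example}
Take $\Omega=\{1,2,3,4\}$ and $d=3$, so that the interior of the tetrahedron is discarded. Each edge gets weight $11/13$ and each triangle gets weight $7/13$. On sets of size $2$, $3$ and $4$, the function $E_w$ takes the values $2/13$, $0$ and $1/13$.
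\end{example}

\section{Quantities of information}

\subsection{The truncated decomposition}

Proposition \ref{prop:transfer} and lemma \ref{lem:weights} together prove the first of our two main results.

\begin{theorem}\label{thm:truncated}
Let $2\sqrt n-1\le d\le n$. For every distribution on $\Omega$, all variables $X_1,\ldots,X_r$ and every region $R$ of their $I$-diagram,
\begin{multline}
\Bigl|I(R)-\sum_{S\in\content(R),\ |S|\le d}\lambda_{|S|}\Lint(S)\Bigr|\\
\le6\cdot3^r\,\eta_{n,d}\,\min\{1,H(X_{[r]})\}.
\end{multline}
If $R$ is the region of an entropy or a conditional entropy, the left-hand side is also at most $6\eta_{n,d}\,I(R)$.
\end{theorem}

At $d=n$ the weights are $1$ and the right-hand side is $0$, which is the theorem of Down and Mediano. No weight is negative, so the surviving atoms keep their intrinsic sign $(-1)^{|S|}$.

\begin{example}
For $n=1000$ and $d=200$, fewer than $2^{722}$ of the roughly $2^{1000}$ atoms survive. Under any distribution, they give every conditional entropy with relative error below $2\cdot10^{-8}$.
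\end{example}

The quantity $\eta_{n,d}$ is the true cost of bounding the degree, up to a polynomial factor.

\begin{proposition}\label{prop:sharp}
Let the distribution be uniform and $1\le d<n$. In every information space of degree at most $d$, some variable $X$ has
\begin{equation}
|H(X)-\nu(\tilde X)|\ge\frac{\eta_{n,d}}{2n^2\log(2n)}.
\end{equation}
\end{proposition}

\subsection{The sparse decomposition}

When $d$ is of order $\sqrt n$, truncation leaves $e^{\Theta(\sqrt n\log n)}$ atoms, and the lower bound in proposition \ref{prop:sharp} is too small to rule out a constant accuracy. Our second main result closes both gaps and determines the role of $r$.

\begin{theorem}\label{thm:sparse}
There are absolute constants $c,C,n_0>0$ with the following property. Let $r\ge1$, $0<\eps\le1$ and
\begin{equation}
\tau=\min\Bigl\{n,\sqrt{n\bigl(r+\log(1/\eps)\bigr)}\Bigr\}.
\end{equation}
\begin{enumerate}
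\item[(i)] There is a weighting $w$, depending only on $n$, $r$ and $\eps$, which is supported on at most $e^{C\tau}$ atoms, each with at most $C\tau$ outcomes, and satisfies
\[
\bigl|I(R)-\Lint_w(\content(R))\bigr|\le\eps\min\{1,H(X_{[r]})\}
\]
for every distribution, all $X_1,\ldots,X_r$ and every region $R$. It also measures every conditional entropy with relative error at most $\eps$.
\item[(ii)] If $n\ge n_0$ and the distribution is uniform, then every $(r,\eps)$-consistent information space has size at least $e^{c\tau}$ and degree at least $c\tau$.
\end{enumerate}
\end{theorem}

For the uniform distribution and a fixed accuracy $\eps\le1$, a space of size $e^{o(n)}$ therefore exists exactly when $r=o(n)$.

\begin{remark}
Part (i) pays a factor $3^r$ in passing from entropies to regions, which may look wasteful. Part (ii) shows that each extra variable really does cost as much as a constant factor in accuracy. The region which witnesses this is the symmetric difference of $r$ randomly chosen variables.
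\end{remark}

\subsection{Cancellation between atoms}

Entropies on $\Omega$ never exceed $\log n$, but the positive and negative parts of a measure representing them can be far larger. Theorem \ref{thm:sparse} determines how large they must be.

\begin{corollary}\label{cor:variation}
Let the distribution be uniform, let $0<\eps\le1/2$, and let $n$ exceed an absolute constant. The infimum of the total variation $\sum_z|\nu(z)|$ over all $(r,\eps)$-consistent information spaces is $e^{\Theta(\tau)}$, with absolute implied constants.
\end{corollary}

\section{Conclusion}

Under a distribution of full support, exact agreement with the $I$-measure needs as many points as there are logarithmic atoms. We showed that agreement to within $\eps$ on $r$ variables needs only $e^{O(\tau)}$ of them, with weights which can be chosen before the distribution is known. For the uniform distribution and large $n$, no information space improves the order of this exponent. The atoms of Down and Mediano thus remain an optimal supply of points when errors are allowed.

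We have not determined the constant multiplying $\tau$, or the smallest space for a given non-uniform distribution. The truncation weights are explicit, but the sparse family is chosen at random, and an explicit choice would be of interest.

\appendices
\section*{Proofs for results}

We write $\D_hg(x)=g(x+h)-g(x)$ and $\D=\D_1$. Two classical facts are used repeatedly. The first is
\begin{equation}\label{eq:xlogx}
f(x)=\int_0^\infty\bigl(e^{-xt}-1+x(1-e^{-t})\bigr)\frac{dt}{t^2}\qquad(x\ge0).
\end{equation}
Indeed, both sides are continuous, vanish at $0$ and $1$, and have second derivative $1/x$. For $k\ge2$ it gives
\begin{equation}\label{eq:diff}
(-1)^k\D^kf(x)=\int_0^\infty e^{-xt}(1-e^{-t})^k\frac{dt}{t^2}.
\end{equation}
The second follows from the extremal growth property of Chebyshev polynomials \cite{rivlin}. If $q$ is a real polynomial of degree at most $d$, then
\begin{equation}\label{eq:cheb}
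|q(s)|\le(4s)^d\max_{[0,1]}|q|\qquad(s\ge1).
\end{equation}

\subsection*{Proof of lemma \ref{lem:regions}}
\begin{proof}
Let $y_i$ be the indicator of the complement of $\tilde X_i$. The indicator of the cell $T$ is $\prod_{i\in T}(1-y_i)\prod_{i\notin T}y_i$. It expands into $2^{|T|}$ terms $\pm\prod_{i\in J}y_i=\pm(1-\mathbf 1_{\tilde X_J})$, and the constants cancel because $T\ne\varnothing$. The same expansion holds in the formal diagram. Summing over $T\in R$ gives at most $\sum_T2^{|T|}\le3^r$ terms.
\end{proof}

\subsection*{Proof of lemma \ref{lem:points}}
\begin{proof}
The variables $X$ with $z\notin\tilde X$ include the constants and are closed under forming joint variables. Hence there is a finest one, $Z_z$, of which all the others are functions. Conversely, if $X$ is a function of $Z_z$, then $(X,Z_z)=Z_z$ as partitions. So $\tilde X\subseteq\tilde Z_z$ and $z\notin\tilde X$.
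\end{proof}

\subsection*{Proof of proposition \ref{prop:exact}}
\begin{proof}
Let $\mu(Z)=\nu(\{z:Z_z=Z\})$, and let $O$ be the partition into singletons. By lemma \ref{lem:points}, $H(O)-H(X)$ is the sum of $\mu(Z)$ over the partitions $Z\ne O$ which refine $X$. Working from fine partitions to coarse ones, these equations determine $\mu(Z)$ for all $Z\ne O$. The values must therefore be those of the logarithmic decomposition. If the only non-singleton block of $Z$ is $S$, we get $\mu(Z)=\Lint(S)$, which is nonzero by lemma \ref{lem:integral}. So every atom is the support of some point.
\end{proof}

\subsection*{Proof of lemma \ref{lem:integral}}
\begin{proof}
Insert \eqref{eq:xlogx} into \eqref{eq:lint}. Since $|S|\ge2$, the terms affine in $p(T)$ cancel. What remains in the integrand is $\prod_{\omega\in S}(e^{-tp_\omega}-1)$, as required. Next, $|U_t\cap A|$ is stochastically dominated by a Poisson variable of mean $tp(A)$. Substituting $s=tp(A)$ bounds the second integral by
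\[
p(A)\int_0^\infty\frac{1-e^{-s}-se^{-s}}{s^2}\,ds=p(A),
\]
as $-(1-e^{-s})/s$ is a primitive of the integrand.
\end{proof}

\subsection*{Proof of proposition \ref{prop:transfer}}
\begin{proof}
By M\"obius inversion of \eqref{eq:lint}, the atoms inside a set $A$ have total interior loss $f(p(A))-\sum_{\omega\in A}f(p_\omega)$. The content of $X$ consists of all atoms except those inside a block of $X$, so $\Lint(\content(X))=H(X)$. Define
\[
\mathcal E(A)=\sum_{S\subseteq A,\ |S|\ge2}(1-w(S))\Lint(S).
\]
Summing over the blocks $A$ of $X$, we obtain
\begin{equation}\label{eq:blocks}
H(X)-\Lint_w(\content(X))=\mathcal E(\Omega)-\sum_A\mathcal E(A).
\end{equation}
Lemma \ref{lem:integral} gives
\[
\mathcal E(A)=\int_0^\infty\E\bigl[E_w(U_t\cap A)\bigr]\frac{dt}{t^2}.
\]
As $E_w$ vanishes on sets with at most one element, the same lemma gives $|\mathcal E(A)|\le\delta p(A)$. So \eqref{eq:blocks} is at most $2\delta$ in absolute value.

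Now let $A$ and $B$ be disjoint, with $a=p(A)$ and $b=p(B)$. The quantity
\[
E_w(U\cap(A\cup B))-E_w(U\cap A)-E_w(U\cap B)
\]
is zero unless $U$ meets both $A$ and $B$, and its absolute value never exceeds $3\delta$. By \eqref{eq:xlogx},
\begin{align*}
&|\mathcal E(A\cup B)-\mathcal E(A)-\mathcal E(B)|\\
&\qquad\le3\delta\int_0^\infty(1-e^{-at})(1-e^{-bt})\frac{dt}{t^2}\\
&\qquad=3\delta\bigl(f(a+b)-f(a)-f(b)\bigr).
\end{align*}
Thus merging two blocks changes the error \eqref{eq:blocks} by at most $3\delta$ times the entropy lost. We can pass from $(X,Y)$ to $Y$ by such merges, and the losses add up to $H(X|Y)$. Since $\content(X)\setminus\content(Y)=\content(X,Y)\setminus\content(Y)$, this proves \eqref{eq:cond}.

Taking $Y$ constant, we see that each $H(X_J)$ is measured with error at most $3\delta\min\{1,H(X_{[r]})\}$. Lemma \ref{lem:regions} now gives \eqref{eq:reg}.
\end{proof}

\subsection*{Proof of lemma \ref{lem:weights}}

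We use the discrete Chebyshev polynomials, which are the Hahn polynomials with both parameters zero \cite[\S2.8]{szego}, \cite[\S9.5]{koekoek}. For $0\le j\le n$ they are
\[
Q_j(x)=\sum_{k=0}^j(-1)^k\binom jk\binom{j+k}k\binom xk\Big/\binom nk.
\]
They are orthogonal on $\{0,\ldots,n\}$, with $Q_j(0)=1$ and
\begin{equation}\label{eq:norm}
\Bigl(\sum_{x=0}^nQ_j(x)^2\Bigr)^{-1}=\frac{(2j+1)\,\beta_j}{n+j+1}=\beta_j-\beta_{j+1}.
\end{equation}
After summation by parts, their Rodrigues formula says that for any function $g$,
\begin{multline}\label{eq:rodrigues}
\binom nj\sum_{x=0}^nQ_j(x)g(x)\\
=\sum_{y=0}^{n-j}\binom{y+j}j\binom{n-y}j(-1)^j\D^jg(y).
\end{multline}

\begin{proof}
Write $\eta=\eta_{n,d}$. With $u_i=(2i+1)/(2n+1)$ we have
\[
\beta_j=\prod_{i=0}^{j-1}\frac{1-u_i}{1+u_i}\le\prod_{i=0}^{j-1}e^{-2u_i}=e^{-2j^2/(2n+1)}.
\]
This proves \eqref{eq:eta}. As $(d+1)^2\ge4n$ and $n\ge2$, it also shows that $\eta\le e^{-8/5}<0.21$.

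The orthogonal projection of $\mathbf 1_{\{0\}}$ onto polynomials of degree at most $d$ is
\[
K(x)=\sum_{j=0}^d(\beta_j-\beta_{j+1})Q_j(x)=\sum_{k=0}^d(-1)^ka_k\binom xk.
\]
Here $a_0=K(0)=1-\eta^2$, and by \eqref{eq:norm} the residual $\mathbf 1_{\{0\}}-K$ has squared norm $\eta^2$. Hence $\sum_{x=1}^nK(x)^2\le\eta^2$, and
\[
a_1=K(0)-K(1)\ge1-\eta^2-\eta>1/\sqrt2.
\]
If $|U|=x\ge1$, then
\[
E_w(U)=\sum_{k\ge1}(-1)^k\binom xk(1-\lambda_k)=\frac{K(1)-K(x)}{a_1}.
\]
The numerator is at most $\sqrt2\,\eta$ in absolute value, so the defect is at most $2\eta$.

If $d=n$, then $K=\mathbf 1_{\{0\}}$ on $\{0,\ldots,n\}$, so $a_k=(-1)^k\D^kK(0)=1$. Suppose that $d<n$. For every polynomial $g$ of degree less than $d$, the projection property gives $\sum_xxK(x)g(x)=0$. So $K$ is the orthogonal polynomial of degree $d$ for the weight $x$ on $\{1,\ldots,n\}$, and it has simple zeros $1<x_1<\cdots<x_d<n$. There is an integer strictly between $x_j$ and $x_{j+1}$. Otherwise the choice $g(x)=K(x)/((x-x_j)(x-x_{j+1}))$ would make every term of the sum non-negative and at least one positive. It follows that $x_j\ge j$.

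Build $K/K(0)$ by multiplying the factors $1-x/x_j$ in order, writing each partial product as $\sum_k(-1)^kb_k\binom xk$. We start from $(b_k)=(1,0,0,\ldots)$. Since $x\binom xk=(k+1)\binom x{k+1}+k\binom xk$, step $j$ fixes $b_0$ and replaces $b_k$, for $k\ge1$, by
\[
b_k'=(1-k/x_j)\,b_k+(k/x_j)\,b_{k-1}.
\]
This is a convex combination for $k\le j$, and it is zero for $k>j$. By induction $b_k\le b_k'\le b_{k-1}$, and the sequence stays non-negative and non-increasing. The same is then true of $(a_k)$.
\end{proof}

\subsection*{Proof of proposition \ref{prop:sharp}}
\begin{proof}
Let $\eps$ be the largest error on a single variable. For $A\subseteq\Omega$, let $X^A$ merge the outcomes in $A$ and leave the others as singletons. Then $H(X^A)=\log n-f(|A|)/n$, and $z$ lies outside the set assigned to $X^A$ exactly when $S_z\subseteq A$. For a uniformly random $A$ of size $x$, this event has probability $\binom x{|S_z|}/\binom n{|S_z|}$. Averaging over $A$ therefore gives a polynomial $q$ of degree at most $d$ with $|f-q|\le n\eps$ on $\{0,\ldots,n\}$.

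Apply \eqref{eq:rodrigues} with $g=f$ and $j=d+1\ge2$. By \eqref{eq:diff} every term on the right is positive. Keeping only $y=0$, and using $(1-e^{-t})^j\ge1/2$ for $t\ge\log(2n)$, we get
\[
\sum_xQ_j(x)f(x)\ge(-1)^j\D^jf(0)\ge\frac1{2\log(2n)}.
\]
On the other hand, $Q_j$ is orthogonal to $q$. By \eqref{eq:norm} and the Cauchy--Schwarz inequality, the same sum is at most
\[
\frac{n\eps}{\eta_{n,d}}\sqrt{\frac{(n+1)(2n+1)}5}\le\frac{n^2\eps}{\eta_{n,d}}.\qedhere
\]
\end{proof}

\subsection*{Proof of theorem \ref{thm:sparse}, part (i)}
\begin{proof}
Put $\xi=\eps/(2\cdot3^{r+1})$. By proposition \ref{prop:transfer}, a weighting of defect at most $2\xi$ has the required accuracy. Let
\[
d=\Bigl\lfloor\sqrt{(2n+1)\log(2/\xi)}\Bigr\rfloor,
\]
so that $\min\{n,d\}=O(\tau)$. If $d\ge n$, take $w=1$. Otherwise, as $\log(2/\xi)>2$, we have $d+1\ge2\sqrt n$. By lemma \ref{lem:weights}, the truncation weights then have defect at most $\xi$.

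We first bound $V=\sum_{k\ge1}\lambda_k\binom nk\ge1$. The polynomial
\[
b(\theta)=\sum_{k=1}^d(-1)^{k-1}\lambda_k\binom nk\theta^k
\]
is the mean of $\sum_{k\ge1}(-1)^{k-1}\lambda_k\binom xk$ for $x\sim\mathrm{Bin}(n,\theta)$. That sum is $0$ at $x=0$ and within $\xi$ of $1$ for $1\le x\le n$. So $|b|\le2$ on $[0,1]$, and \eqref{eq:cheb} applied to $b(1-s)$ gives $V=|b(-1)|\le2\cdot8^d$.

Let $N=9nV/\xi^2$. If $\lambda_{|S|}\ge1/N$, set $w(S)=\lambda_{|S|}$. For each other atom independently, set $w(S)=1/N$ with probability $N\lambda_{|S|}$, and $w(S)=0$ otherwise. For a fixed $U$, this changes $E_w(U)$ by a sum of independent centred variables, each bounded by $1/N$, with total variance at most $V/N$. By Bernstein's inequality, the change exceeds $\xi$ in absolute value with probability at most
\[
2\exp\bigl(-N\xi^2/(3V)\bigr)=2e^{-3n}.
\]
A union bound over $U$ shows that the defect is at most $2\xi$ with probability greater than $1/2$. By Markov's inequality, at most $2NV$ atoms survive with probability at least $1/2$. Some choice satisfies both conditions.

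Finally, $2NV\le72n\,64^d/\xi^2=e^{O(d)}$, because $n\le(d+1)^2$ and $\log(2/\xi)\le(d+1)^2/(2n+1)\le d+1$.
\end{proof}

\subsection*{Proof of theorem \ref{thm:sparse}, part (ii)}

The distribution is now uniform. We will show that a small information space yields a good polynomial approximation to one function $\Phi$ of a real variable, and then that no such approximation exists. Let $m=\lfloor n/2\rfloor$ and $1\le r\le m$. For $0\le v\le m$, let $\psi(v)=\E f(N)$ with $N\sim\mathrm{Bin}(m,v/m)$. For $J\subseteq[r]$ put $\alpha_J=(-1)^{r-|J|}2^{|J|}$, so that $\sum_J\alpha_J=1$ and $\sum_J|\alpha_J|=3^r$. Define
\begin{align}
\Phi(v)&=\sum_{J\subseteq[r]}\alpha_J\,\psi\bigl((1-|J|/r)v\bigr)\label{eq:phi1}\\
&=\sum_{k=0}^r\binom rk(-1)^k\D_{v/r}^k\psi(0).\label{eq:phi2}
\end{align}
The two lines are the expansions of $(2-(1+\D_{v/r}))^r$ and $(1-\D_{v/r})^r$. We need three lemmas.

\begin{lemma}\label{lem:phi}
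For $0\le v\le m$ we have
\begin{gather}
\max\{0,f(v)\}\le\psi(v)\le v\log(1+v),\label{eq:psi}\\
|\Phi(v)|\le\min\{3^rv\log(1+v),\,2e^v\}.\label{eq:phiupper}
\end{gather}
Moreover, $\Phi(r)\ge(13/12)^r-1-r$.
\end{lemma}

\begin{proof}
We have $\psi(v)=v\,\E\log(1+N')$ with $N'\sim\mathrm{Bin}(m-1,v/m)$. Jensen's inequality, applied to this formula and to the definition of $\psi$, gives \eqref{eq:psi}. The first bound in \eqref{eq:phiupper} then follows from \eqref{eq:phi1}.

By Newton's formula, the coefficient of $v^j$ in $\psi$ is $\D^jf(0)\binom mjm^{-j}$. It vanishes for $j\le1$. For $j\ge2$, \eqref{eq:diff} gives $|\D^jf(0)|\le\D^2f(0)<2$, so the coefficient is at most $2/j!$ in absolute value. For $g(x)=x^j$, the differences $\D_{v/r}^kg(0)$ are non-negative and $\sum_k\binom rk\D_{v/r}^kg(0)=v^j$. Hence \eqref{eq:phi2} gives $|\Phi(v)|\le2e^v$.

Write $\theta=1-e^{-t}$, so that $\E e^{-tN}=(1-v\theta/m)^m$. For $2\le k\le m$, \eqref{eq:xlogx} yields
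\[
(-1)^k\psi^{(k)}(v)=\prod_{i<k}\Bigl(1-\frac im\Bigr)\int_0^\infty\theta^k\Bigl(1-\frac{v\theta}m\Bigr)^{m-k}\frac{dt}{t^2}.
\]
The product is at least $k!/k^k\ge e^{-k}$. For $0\le v\le k$ we also have $(1-v\theta/m)^{m-k}\ge e^{-k}$. Restricting to $t\ge1$ bounds the right-hand side below by $((1-e^{-1})e^{-2})^k\ge12^{-k}$. The mean value theorem for differences gives $(-1)^k\D^k\psi(0)\ge12^{-k}$. Since $\psi(0)=0$ and $\psi(1)\le\log2$, \eqref{eq:phi2} shows that
\[
\Phi(r)\ge(13/12)^r-1-r/12-r\log2,
\]
which implies the last claim.
\end{proof}

\begin{lemma}\label{lem:reduction}
Let $n\ge16$, and let $d\ge r+\log n$ be an integer. Suppose that some $(r,1)$-consistent information space has degree at most $d$ or size at most $2^d$. Then there is a polynomial $q$ of degree at most $d$ with
\begin{equation}\label{eq:approx}
|\Phi(v)-q(v)|\le40(1+v)e^{6dv/m}\quad(0\le v\le m).
\end{equation}
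\end{lemma}

\begin{proof}
\textit{Step 1: restriction.} There is a set $\Omega'$ of $m$ outcomes which contains no support $S_z$ with more than $d$ elements. This is clear if the degree is at most $d$. If the size is at most $2^d$, it follows from a union bound, since a random set of $m$ outcomes contains a given support of that kind with probability at most $2^{-d-1}$.

\textit{Step 2: a random diagram.} Take $M=\lfloor m/2\rfloor\ge n/5$ bins. For $\mathbf v\in[0,m]^M$ put $s=(v_1+\cdots+v_M)/m$, and suppose for now that $s\le1$. Independently, place each outcome of $\Omega'$ in bin $b$ with probability $v_b/m$, or in no bin with probability $1-s$. Give it also an independent uniform colour in $[r]$. For $J\subseteq[r]$, let $Y_J$ be the partition of $\Omega$ in which two distinct outcomes share a block when they lie in the same bin and neither has a colour in $J$. If $X_i=Y_{\{i\}}$, then $X_J=Y_J$ for all $J\ne\varnothing$.

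For each cell $T$ we have $\sum_{J:J\cap T\ne\varnothing}\alpha_J=1-(-1)^{|T|}$. So if $R$ is the region of all cells with $|T|$ odd, then
\[
\sum_{J\ne\varnothing}\alpha_J\bigl(H(Y_J)-\nu(\tilde Y_J)\bigr)=2\bigl(I(R)-\nu(\tilde R)\bigr).
\]
The variable $Y_\varnothing$ contributes an error of at most $1$. Hence
\begin{equation}\label{eq:three}
\Bigl|\sum_J\alpha_J\bigl(H(Y_J)-\nu(\tilde Y_J)\bigr)\Bigr|\le3.
\end{equation}
The entropy of a partition is $\log n-\frac1n\sum_Af(|A|)$, the sum being over its blocks. Therefore
\[
\E\sum_J\alpha_JH(Y_J)=\log n-\frac1n\sum_b\Phi(v_b).
\]
If $S_z\not\subseteq\Omega'$, then $z\in\tilde Y_J$ always. Otherwise this event depends on the bins and colours of at most $d$ outcomes. It follows that
\[
G(\mathbf v)=\log n-\E\sum_J\alpha_J\nu(\tilde Y_J)
\]
is a polynomial of total degree at most $d$. Using this polynomial, define on the whole cube $[0,m]^M$
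\[
F(\mathbf v)=G(\mathbf v)-\frac1n\sum_b\Phi(v_b).
\]
By \eqref{eq:three}, $|F(\mathbf v)|\le3$ whenever $s\le1$.

\textit{Step 3: growth for $s>1$.} By \eqref{eq:phiupper}, $\frac1n\sum_b|\Phi(v_b)|\le3^rs\log n$ on the cube. In particular $|G|\le2\cdot3^r\log n$ when $s\le1$. For $s>1$, apply \eqref{eq:cheb} to $y\mapsto G(y\mathbf v/s)$ at $y=s$. Since $3^{r+1}\log n\le3^{r+\log n}\le3^d$, we get
\[
|F(\mathbf v)|\le3^{r+1}(\log n)(4s)^d\le(12s)^d\le e^{3ds}.
\]
So on the whole cube,
\begin{equation}\label{eq:growth}
|F(\mathbf v)|\le3+e^{6ds-3d}.
\end{equation}

\textit{Step 4: moment matching.} Let $h(v)=(1+v)e^{6dv/m}$. Let $\sigma$ be any signed measure on $[0,m]$ which annihilates polynomials of degree at most $d$ and has $\int h\,d|\sigma|\le1$. Its positive and negative parts have equal mass, at most $1$. Adding the same point mass at $0$ to both gives probability measures $\pi_+$ and $\pi_-$ with difference $\sigma$.

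Draw $v_1,\ldots,v_M$ independently from $\pi_\pm$, and write $\E_\pm$ for the expectation. The moments of the two laws agree up to order $d$, so $\E_+G=\E_-G$. The inequality $e^x\le1+xe^x$ gives $\E_\pm e^{6dv_b/m}\le1+6d/m$, and hence
\[
\E_\pm e^{6ds}\le e^{6dM/m}\le e^{3d}.
\]
By \eqref{eq:growth}, $\E_\pm|F|\le4$. Consequently
\[
\frac Mn\Bigl|\int\Phi\,d\sigma\Bigr|=|\E_+F-\E_-F|\le8,
\]
so $|\int\Phi\,d\sigma|\le40$. By the Hahn--Banach and Riesz representation theorems, the supremum of this integral over all such $\sigma$ is the distance from $\Phi$ to the polynomials of degree at most $d$, in the norm $\max_{[0,m]}|g|/h$. That distance is attained, which gives \eqref{eq:approx}.
\end{proof}

\begin{lemma}\label{lem:taylor}
Suppose that $q(v)=\sum_{j\le d}q_jv^j$ satisfies $|q(v)|\le A(1+v)^{3/2}e^{6dv/m}$ on $[0,m]$. Then for every $\rho>0$,
\[
|q_j|\le A\rho^{-j}(1+\sqrt\rho)^3e^{8d\sqrt{\rho/m}}.
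\]
\end{lemma}

\begin{proof}
Put $u(\zeta)=-m(1-\zeta)^2/(4\zeta)$. The function
\[
g(\zeta)=\frac{\zeta^dq(u(\zeta))\,e^{-3d(1-\zeta)}}{\bigl(1+\sqrt m(1-\zeta)/2\bigr)^3}
\]
is analytic on a neighbourhood of the closed unit disc. On the unit circle,
\[
v=u(\zeta)=\tfrac m2\operatorname{Re}(1-\zeta)=\tfrac m4|1-\zeta|^2
\]
lies in $[0,m]$. There the exponential has modulus $e^{-6dv/m}$ and the denominator has modulus at least $(1+v)^{3/2}$. By the maximum principle, $|g|\le A$ on the disc.

Every complex number of modulus $\rho$ equals $u(\zeta)$ for some $0<|\zeta|\le1$, as the two solutions are reciprocal. With $y=\sqrt{\rho/m}$, we have $|1-\zeta|=2y|\zeta|^{1/2}\le2y$. It follows also that $|\zeta|^{-1/2}-|\zeta|^{1/2}\le2y\le e^y-e^{-y}$, whence $|\zeta|^{-1}\le e^{2y}$. Therefore
\[
|q(u(\zeta))|\le A\,e^{2dy}e^{6dy}(1+\sqrt\rho)^3,
\]
and Cauchy's estimate completes the proof.
\end{proof}

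We can now prove the lower bound.

\begin{proof}
We claim that there are absolute constants $\kappa\in(0,1/2]$, $r_0$ and $n_0$ with the following property. Let $n\ge n_0$, let $r=1$ or $r_0\le r\le\kappa^2m/4$, and put $d=\lfloor\kappa\sqrt{mr}\rfloor$. Then every $(r,1)$-consistent information space has degree greater than $d$ and size greater than $2^d$.

We choose $n_0$ last, so that $\kappa\sqrt m\ge2(1+\log n)$ for $n\ge n_0$. Then $\kappa\sqrt{mr}\ge2r$ in both cases, and so $d\ge r+\log n$. Below, $C$ denotes absolute constants which do not depend on $\kappa$ or $r_0$.

Suppose that the claim fails, and take $q$ from lemma \ref{lem:reduction}. By \eqref{eq:phiupper} and $\log(1+v)\le\sqrt{1+v}$, lemma \ref{lem:taylor} applies with $A=3^r+40$. The choice $\rho=r/\kappa^2$ gives $|q_j|\le Ce^{10r}\rho^{3/2-j}$. Let $q_{\le\ell}$ be the Taylor polynomial of $q$ of order $\ell$ at $0$. For $0\le v\le\rho/2$,
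\begin{equation}\label{eq:tail}
|q(v)-q_{\le\ell}(v)|\le Ce^{10r}\rho^{3/2}(v/\rho)^{\ell+1}.
\end{equation}

\textit{The case $r=1$.} Here $\Phi=-\psi$. Take $\ell=1$ and $0\le v\le1/\kappa$, noting that $1/\kappa\le\min\{m,\rho/2\}$. The bound \eqref{eq:tail} is $C\kappa v^2\le Cv$, and $e^{6dv/m}\le e^6$. By \eqref{eq:approx}, $\psi$ is within $C(1+v)$ of an affine function on $[0,1/\kappa]$. Evaluating at $0$ and $1$ shows that the coefficients of this function are bounded by an absolute constant. By \eqref{eq:psi},
\[
\kappa^{-1}\log\kappa^{-1}\le\psi(\kappa^{-1})\le C\kappa^{-1},
\]
which is false once $\kappa$ is small enough.

\textit{The case $r\ge r_0$.} Let $\gamma=1/100$ and $\ell=\lceil\gamma r\rceil$. Require also that $\kappa^\gamma\le e^{-12}$ and $6\kappa\le\gamma$. For $0\le v\le r$, the bound \eqref{eq:tail} is at most
\[
Ce^{10r}r^{3/2}\kappa^{2\ell-1}\le C(e^{12}\kappa^\gamma)^r\le C,
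\]
and $6dv/m\le\gamma r$. So \eqref{eq:approx} gives
\[
|\Phi(v)-q_{\le\ell}(v)|\le Cre^{\gamma r}\qquad(0\le v\le r).
\]
As $|\Phi(v)|\le2e^v$, the polynomial $q_{\le\ell}$ is bounded by $Cre^{\gamma r}$ on $[0,\gamma r]$. By \eqref{eq:cheb}, $|q_{\le\ell}(r)|\le Cre^{\gamma r}(4/\gamma)^\ell$. Lemma \ref{lem:phi} now yields
\[
(13/12)^r-1-r\le\Phi(r)\le Cr\,(4e/\gamma)^{\gamma r}.
\]
Since $(4e/\gamma)^\gamma<1.08<13/12$, this is false once $r_0$ is large enough. The claim is proved.

Finally, consider an $(r,\eps)$-consistent space, with any $r\ge1$ and $0<\eps\le1$. Put $r'=\max\{r,\lfloor\log_3(1/\eps)\rfloor\}$, so that $r+\log(1/\eps)\le4r'$. By lemma \ref{lem:regions} the space is $(r',1)$-consistent. Hence it is $(r'',1)$-consistent for $r''=\min\{r',\lfloor\kappa^2m/4\rfloor\}\ge1$. Apply the claim with $r''$ variables if $r''\ge r_0$, and with one variable otherwise. In either case the degree and $\log_2|W|$ both exceed $\lfloor\kappa\sqrt{mr''/r_0}\rfloor$. After enlarging $n_0$, this is at least an absolute multiple of $\tau$.
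\end{proof}

\subsection*{Proof of corollary \ref{cor:variation}}
\begin{proof}
Lemma \ref{lem:integral} gives $|\Lint(S)|\le1$, so the upper bound follows from part (i) of theorem \ref{thm:sparse}.

For the lower bound, take an $(r,\eps)$-consistent space of total variation $V$. Let $s$ be the largest integer which is at most both $\max\{r,\log_3(1/(2\eps))\}$ and $c'n$, where $c'$ is a small absolute constant. Then $\sqrt{ns}=\Theta(\tau)$, and the space is $(s,1/2)$-consistent by lemma \ref{lem:regions}.

Draw $N$ points independently from $|\nu|/V$, and give each draw the mass $\pm V/N$ according to the sign of $\nu$. There are at most $n^n$ random variables. By Hoeffding's inequality and a union bound, for some $N=O(1+9^sV^2n\log n)$ there is a sample which preserves every $\nu(\tilde X)$ to within $3^{-s}/2$. By lemma \ref{lem:regions}, this sample is an $(s,1)$-consistent information space. Part (ii) of theorem \ref{thm:sparse} gives $N\ge e^{c\sqrt{ns}}$. For small $c'$ we have $9^s\le e^{c\sqrt{ns}/2}$, and so $V\ge e^{c\sqrt{ns}/8}$ when $n$ is large.
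\end{proof}

\end{document}
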